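# Two Outputs Make RedEx as Hard as Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The RedEx architecture of Daniely, Schain and Yehudai learns representations by convex optimization over a norm on $k$-tuples of matrices, where $k$ is the number of outputs. For $k=1$ this is the trace norm, which a single eigendecomposition computes. For $k\ge2$ they left open whether the norm has a simple expression, and whether its gradient or projection can be found without a general semidefinite solver. We show that the special structure is lost already at $k=2$. One gradient of the two-output norm solves an arbitrary bounded semidefinite program, in dimension linear in the size of the program. Unconditionally, the norm of two $d\times d$ matrices cannot be computed by any finite sequence of arithmetic operations, radicals and eigendecompositions of size $2^{o(d)}$. Approximating it to inverse polynomial accuracy is P-hard, while $O(1/\epsilon)$ eigendecompositions give relative error $\epsilon$ in every dimension. The lower bounds also hold for discriminating three quantum states, so Helstrom's two-state formula has no analogue of this kind for three.

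## 1 Introduction

Few methods that learn a representation come with optimization guarantees for every input distribution. RedEx (Daniely et al., 2024) is one of them. A RedEx layer with $k$ outputs computes quadratic forms $\mathbf x^\top A_1\mathbf x,\dots,\mathbf x^\top A_k\mathbf x$ through a shared extractor $V$. The least width $\|V\|_{\rm fr}^2$ at which this is possible is the *RedEx norm*

$$\|\vec A\|_{\rm Rx}=\min\{\operatorname{Tr}(R):\ -R\preceq A_i\preceq R\ \text{ for all } i\},\tag{1}$$

and the extractor is obtained by factoring the minimizer as $R=V^\top V$.

The price of the guarantees is a semidefinite program (SDP) in each layer. With one output it can be avoided: the minimizer is $R=|A_1|$, and the norm, its gradient and the projection on its ball can all be read from an eigendecomposition. Daniely et al. (2024, Section 6.1) note that for $k\geq 2$ they know no simple expression, and no way to compute gradients or projections short of general SDP solvers. They name this as the obstacle to faster training. Since (1) looks far more special than a general SDP, it is reasonable to ask:

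> *Does the spectral treatment of one-output RedEx extend to several outputs, or even to two?*

We show that it does not. Our contributions are:

1. Every bounded SDP of size $s$ is solved by one gradient of the two-output RedEx norm in dimension $O(s)$ (Theorem 3.2).
2. The two-output norm has no closed form, even if eigendecompositions of exponentially larger matrices are allowed. This uses no complexity assumption (Theorem 4.2).
3. The norm, its gradient, the projection and well-conditioned training are P-hard at inverse polynomial accuracy (Theorem 5.1 and Corollary 5.2).
4. For fixed $k$, an extractor of width within a factor $1+\epsilon$ of optimal can be found with $O(1/\epsilon)$ eigendecompositions (Theorem 5.3).

We also extend the lower bounds to convolutional RedEx and to quantum state discrimination.

### 1.1 Related Works

**Provable representation learning.** Convex training of quadratic networks with one output was studied by Livni et al. (2014). Recent work on layer-wise training enlarges the family of learnable targets (Daniely, 2026; Ren et al., 2026). Our subject is the cost of the convex program in a single layer.

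**Quantum state discrimination.** Minimizing the trace of a common upper bound of several matrices is dual to minimum-error state discrimination (Yuen et al., 1975). Two states are solved by a trace norm (Helstrom, 1976). For more states there are solutions in special cases, such as qubits (Bae, 2013; Ha and Kwon, 2013). There are also two-sided estimates (Tyson, 2009) and iterative methods (Ježek et al., 2002; Ru et al., 2026). Membership in the *dual* ball of the two-output norm amounts to joint measurability of two binary measurements. Wolf et al. (2009) reduce that to a one-parameter eigenvalue problem, which might suggest that $k=2$ is easy. We know of no earlier result showing that a bounded number of matrices captures general SDP, or ruling out spectral formulas for them.

**Lower bounds for convex problems.** The closest analogue of our first result is that two-commodity flow is as hard as linear programming (Itai, 1978; Ding et al., 2022). The algebraic degree of generic SDPs is given by Nie et al. (2010). This does not settle our question, since (1) is not generic, and even the trace norm can have exponential degree. The use of Galois groups to exclude exact algorithms follows Bajaj (1988) and Bannister et al. (2015). Linear programming is P-hard, also to approximate (Dobkin et al., 1979; Serna, 1991). The form of this fact that we need, which tolerates violated constraints, follows from Goldwasser et al. (2015).

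## 2 Notations and Settings

We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices and $\langle A,B\rangle=\operatorname{Tr}(A^*B)$. The spectral, Frobenius and trace norms are $\|\cdot\|_{\rm sp}$, $\|\cdot\|_{\rm fr}$ and $\|\cdot\|_{\rm Tr}$. The positive part of $X$ is $X_+$. Inner products of tuples are summed over the coordinates. We have

$$\max_i\|A_i\|_{\rm Tr}\le\|\vec A\|_{\rm Rx}\le\sum_i\|A_i\|_{\rm Tr}\le\sqrt{kd}\,\|\vec A\|_{\rm fr}.\tag{2}$$

Appending zero rows and columns does not change the norm. Every subgradient $\vec P$ of the norm at $\vec A$ satisfies $\langle\vec P,\vec A\rangle=\|\vec A\|_{\rm Rx}$.

For Hermitian $B_1,\dots,B_q$ let

$$\operatorname{Val}(B_1,\dots,B_q)=\min\{\operatorname{Tr}(R):R\succeq B_i\text{ for all }i\}.$$

For real data $R$ may be taken real, so $\|\vec A\|_{\rm Rx}=\operatorname{Val}(\pm A_1,\dots,\pm A_k)$. If $G$ is invertible and $W=GG^*$, a change of variables and SDP duality give

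$$\operatorname{Val}(G^*B_1G,\dots,G^*B_qG)=\min_{R\succeq B_i\ \forall i}\langle W,R\rangle=\max_{M_i\succeq0,\ \sum_iM_i=W}\ \sum_i\langle B_i,M_i\rangle.\tag{3}$$

Both programs are strictly feasible, so both optima are attained.

## 3 Two Outputs Express Every Semidefinite Program

We consider programs over $X\in\mathbb S^n$ of the form

$$\max\ \langle C_0,X\rangle\quad\text{s.t.}\quad\langle C_j,X\rangle=b_j\ \ (j\ge1),\qquad X\succeq0,\qquad X_{aa}\le1\ \ (a\in[n]),\tag{4}$$

with rational data in $[-1,1]$. Any standard-form SDP with a known bound on an optimal solution takes this form after scaling.

**Definition 3.1.** The *size* of (4) is $n$ plus the number of nonzero entries in the $C_j$ and $b_j$, $j\ge1$. A matrix $X\succeq0$ with diagonal at most $1$ is *$\epsilon$-feasible* if $|\langle C_j,X\rangle-b_j|\le\epsilon$ for all $j\geq1$. We write $\mathrm{OPT}_\epsilon$ for the maximum of the objective over such matrices. An *$\epsilon$-solution* is an $\epsilon$-feasible matrix with objective at least $\mathrm{OPT}_0-\epsilon$.

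**Theorem 3.2.** *Given a feasible program (4) of size $s$ and a rational $\epsilon\in(0,1)$, one can construct in logarithmic space a pair $\vec A=(A_1,A_2)$ of rational symmetric matrices of dimension $d\le96s$, rationals $\alpha>0$ and $\beta\ge2$, and a linear map $\mathcal D$, such that:*

1. $\mathrm{OPT}_0-\epsilon\le\alpha\|\vec A\|_{\rm Rx}-\beta\le\mathrm{OPT}_\epsilon+\epsilon$.
2. *For every subgradient $\vec P$ of the RedEx norm at $\vec A$, the matrix $\mathcal D(\vec P)$ is within trace-norm distance $\epsilon$ of an $\epsilon$-solution.*

*All constructed numbers have magnitude at most $\operatorname{poly}(s/\epsilon)$. For a fixed program, $d$ does not depend on $\epsilon$, and $\alpha$, $\beta$ and the entries of $\vec A$ are rational functions of $\epsilon$ over $\mathbb Q$.*

The proof is in Appendix A. The accuracy affects only the bit length of the entries. Hence a gradient routine costing about as much as one eigendecomposition would solve every bounded SDP of size $s$, to high accuracy, at about the cost of one eigendecomposition of size $O(s)$.

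### 3.1 On the proof of Theorem 3.2

The main step is to make (3) optimize over correlation matrices, that is, PSD matrices with unit diagonal. We arrange four blocks of coordinates in a cycle. A large reward essentially confines each dual variable $M_i$ to two adjacent blocks. Since $\sum_iM_i$ is fixed, the remaining freedom is to move a matrix $\Delta$ between neighbors on the block they share.

We twist each link of the cycle by a diagonal unitary $U$ with distinct entries. The objective then sees the move only through $\Delta-U^*\Delta U$. This matrix has zero diagonal and arbitrary off-diagonal entries, which is exactly the freedom in a correlation matrix. Opposite links occupy complementary subspaces, so the four matrices can be chosen as $\pm A_1,\pm A_2$. An elementary Gram-vector encoding then handles general linear constraints.

## 4 The RedEx Norm Has No Closed Form

We use a generous notion of closed form.

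**Definition 4.1.** A complex number is *$D$-explicit* if it lies in a field obtained from $\mathbb Q$ by finitely many steps. Each step adjoins a root of a nonzero polynomial over the current field that either has degree at most $D$ or has the form $z^e-c$.

Consider a finite computation on rational input that uses arithmetic, comparisons, radicals and eigendecompositions of matrices of size at most $D$, with eigenvectors found by elimination and Gram–Schmidt. Every number it produces is $D$-explicit. This covers arbitrary nestings of matrix inverses, absolute values, rational powers, geometric means and spectral projections. In particular, the one-output norm of a rational matrix is $d$-explicit.

**Theorem 4.2.** *There is $c>0$ such that, for every large enough $d$, some integer matrices $A_1,A_2\in\mathbb S^d$ have a RedEx norm that is not $2^{cd}$-explicit.*

The proof is in Appendix B. The norm equals $\|V\|_{\rm fr}^2$ for an optimal extractor $V$, and $\langle\vec P,\vec A\rangle$ for a subgradient $\vec P$. So neither of these has a closed form either.

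## 5 The Cost of Approximation

Learning needs only moderate accuracy, so one could still hope for a rapidly converging spectral iteration. Our next result applies in this regime.

**Theorem 5.1.** *Fix $c>0$. Given rational $A_1,A_2\in\mathbb S^d$, it is P-hard under logspace reductions to distinguish $\|\vec A\|_{\rm Rx}\le1$ from $1+d^{-c}\le\|\vec A\|_{\rm Rx}\le2$.*

Thus, unless $\mathrm P=\mathrm{NC}$, no algorithm with polynomial work reaches relative error $\epsilon$ in parallel time $\operatorname{polylog}(d/\epsilon)$. Even time $(d/\epsilon)^{o(1)}$ would give parallel time $n^{o(1)}$ for all of P. In contrast, the trace norm can be approximated to exponentially small error in NC (Csanky, 1976; Ben-Or et al., 1988).

The same gap appears in training. With the square loss, the norm formulation of Daniely et al. (2024) minimizes

$$\frac1m\sum_{i=1}^m\sum_{j=1}^k(\mathbf x_i^\top A_j\mathbf x_i-y_{ij})^2+\lambda_1\|\vec A\|_{\rm Rx}+\lambda_2\|\vec A\|_{\rm fr}^2.\tag{5}$$

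If $\|\mathbf x_i\|\le1$ and $\lambda_2=1$, the smooth part has condition number at most $2$. For $k=1$, proximal gradient descent then halves the distance to the minimizer with each eigendecomposition.

**Corollary 5.2.** *For $k=2$, computing any of the following to Frobenius error $d^{-4}$ is P-hard:*

1. *A subgradient of the RedEx norm.*
2. *The Euclidean projection on its unit ball.*
3. *The minimizer of (5), even when $\|\mathbf x_i\|\le1$ and $\lambda_2=1$.*

A polynomial dependence on $1/\epsilon$ is achievable, with a number of rounds that does not depend on $d$ or on the conditioning of the input.

**Theorem 5.3.** *For any $\vec A\in(\mathbb S^d)^k$ and $\epsilon\in(0,1)$, a matrix $R$ that is feasible for (1) and satisfies $\operatorname{Tr}(R)\le(1+\epsilon)\|\vec A\|_{\rm Rx}$ can be found in $O(k^{3/2}/\epsilon)$ rounds. Each round uses at most $2k$ independent eigendecompositions of size at most $d$, and $O(k)$ matrix sums and products.*

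The proofs for this section are in Appendix C.

## 6 Extensions and Discussion

### 6.1 Three Quantum States

Given density matrices $\rho_i$ with priors $p_i$, the best probability of identifying the state is $\operatorname{Val}(p_1\rho_1,\dots,p_q\rho_q)$, by (3) with $G=I$. For two states it equals $\frac12(1+\|p_1\rho_1-p_2\rho_2\|_{\rm Tr})$. Our construction also works on a cycle of length three, which gives the following.

**Corollary 6.1.** *Consider the optimal success probability for three real $d$-dimensional states with rational entries and priors.*

1. *Item 1 of Theorem 3.2 holds with this probability in place of the norm.*
2. *For some $c>0$ and all large $d$, it need not be $2^{cd}$-explicit.*
3. *For every $c>0$, it is P-hard to approximate to additive error $d^{-c}$.*

The proof is in Appendix D.

### 6.2 Convolutions

A convolutional RedEx layer has one matrix for each output and each patch, all bounded by the same $R$. With one output and two patches, its minimal width is therefore the two-output norm. Theorems 3.2, 4.2 and 5.1 apply unchanged, so the trace-norm shortcut is unavailable for convolutions even with scalar labels.

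### 6.3 Conclusions and Future Work

The RedEx norm passes from a single eigendecomposition at $k=1$ to general semidefinite programming at $k=2$. Faster training remains possible through methods whose cost grows polynomially in $1/\epsilon$, or through a different regularizer. For example, Lemma C.1 shows that the spectral quantity $\operatorname{Tr}\big((\sum_iA_i^2)^{1/2}\big)$ is within a factor $\sqrt k$ of the norm.

We have not determined the best exponent of $1/\epsilon$ in Theorem 5.3. It would also be interesting to know whether the exponent $cd$ in Theorem 4.2 can be raised to order $d^2$.

## A Proof of Theorem 3.2

Let $\mathcal E_N\subset\mathbb S^N$ be the set of correlation matrices. By SDP duality,

$$h(C):=\max_{Y\in\mathcal E_N}\langle C,Y\rangle=\min\{\operatorname{Tr}(D):D\succeq C,\ D\text{ diagonal}\}.$$

We use the following *block test*. Let $x,y\geq0$. A Hermitian $2\times2$ block matrix is PSD if its diagonal blocks are at least $xI$ and $yI$ and its off-diagonal block has spectral norm at most $\sqrt{xy}$.

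### A.1 The twisted cycle

**Lemma A.1.** *Let $q\in\{3,4\}$, $N\ge1$ and $\eta\in(0,1)$. There are explicit affine maps $A_1,\dots,A_q:\mathbb S^N\to\mathbb S^{2qN}$ and numbers $\alpha_0>0$, $\beta_0\ge2$ such that, whenever $\|C\|_{\rm sp}\le1$,*

$$\big|\alpha_0\operatorname{Val}(A_1(C),\dots,A_q(C))-\beta_0-h(C)\big|\le\eta.$$

*If $q=4$, then $A_3=-A_1$ and $A_4=-A_2$.*

*Proof.* We work over $\mathbb C$ and pass to real matrices at the end. Set

$$\tau=\frac{\eta}{4N^3},\qquad\delta=\frac{\tau^2\eta}{N},\qquad K=\frac{36N^2}{\delta}.$$

**Construction.** Let $U=\operatorname{diag}(u_1,\dots,u_N)$ with $u_j=(N+\mathrm ij)/(N-\mathrm ij)$. Then $U$ is unitary, and for $j\ne l$,

$$|1-\bar u_ju_l|=|u_j-u_l|=\frac{2N|j-l|}{|N-\mathrm ij|\,|N-\mathrm il|}\ge\frac1N.\tag{6}$$

Define

$$F=\begin{pmatrix}I\\U\end{pmatrix},\qquad L=\begin{pmatrix}I\\-U\end{pmatrix}.$$

They satisfy $F^*F=L^*L=2I$, $F^*L=0$ and $LF^*+FL^*=\operatorname{diag}(2I,-2I)$.

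Split $\mathbb C^{qN}$ into $q$ blocks indexed modulo $q$. Let $E_i:\mathbb C^{2N}\to\mathbb C^{qN}$ place the two halves of a vector in blocks $i$ and $i+1$, and let $\Pi_i=E_iE_i^*$. Each block occurs once in each position, so

$$\sum_iE_i\operatorname{diag}(X,-X)E_i^*=0\quad\text{for every }X.\tag{7}$$

Let $G=[E_1(L+\tau F),\dots,E_q(L+\tau F)]$. This equals $(1+\tau)I-(1-\tau)\Sigma$, where the unitary $\Sigma$ sends block $i$ to block $i+1$ and multiplies by $U$. Hence $G$ is invertible. By (7),

$$W:=GG^*=\sum_iE_i(LL^*+\tau^2FF^*)E_i^*,\qquad\operatorname{Tr}(W)=2qN(1+\tau^2)\le4qN.\tag{8}$$

Put $H_i=E_iFCF^*E_i^*$ and

$$B_i=K(2\Pi_i-I)+\begin{cases}H_i&q=3,\\H_i-H_{i+2}&q=4.\end{cases}$$

For $q=4$ we have $\Pi_{i+2}=I-\Pi_i$, so $B_{i+2}=-B_i$. In both cases $B_i$ is block diagonal with respect to $\operatorname{im}\Pi_i\oplus\ker\Pi_i$. Its first block is $KI+FCF^*$, and its second is at most $(2-K)I$.

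Let $v=\operatorname{Val}(G^*B_1G,\dots,G^*B_qG)$. We claim that

$$\big|v-K\operatorname{Tr}(W)-4q\tau^2h(C)\big|\le4q\tau^2\eta.\tag{9}$$

**Lower bound.** Let $Y_0$ attain $h(C)$, and set $Y=(1-\frac\eta{2N})Y_0+\frac\eta{2N}I$. Since $|\langle C,\cdot\rangle|\le N$ on $\mathcal E_N$, we have $\langle C,Y\rangle\ge h(C)-\eta$. Define a Hermitian matrix $\Delta$ by

$$\Delta_{jj}=0,\qquad\Delta_{jl}=\frac{4Y_{jl}}{1-\bar u_ju_l}\quad(j\ne l).$$

Then $\Delta-U^*\Delta U=4(Y-I)$, and (6) gives $\|\Delta\|_{\rm sp}\le4N(N-1)$. Therefore $T=FF^*+\operatorname{diag}(\Delta,-\Delta)$ satisfies $\|T\|_{\rm sp}\le4N^2$ and $F^*TF=4Y$.

Let $M=LL^*+\tau^2T$. In the orthonormal basis $[L,F]/\sqrt2$:

- the first diagonal block of $M$ is at least $(2-4N^2\tau^2)I\succeq I$;
- the second is $2\tau^2Y\succeq(\tau^2\eta/N)I$;
- the off-diagonal block has norm at most $4N^2\tau^2=\tau\eta/N\le\tau\sqrt{\eta/N}$.

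So $M\succeq0$. The matrices $M_i=E_iME_i^*$ sum to $W$ by (7) and (8). By (3),

$$v\ge\sum_i\langle B_i,M_i\rangle=K\operatorname{Tr}(W)+q\langle C,F^*MF\rangle=K\operatorname{Tr}(W)+4q\tau^2\langle C,Y\rangle.$$

**Upper bound.** Let $D\succeq C$ be diagonal with $\operatorname{Tr}(D)=h(C)$. From $D\succeq-I$ and $\operatorname{Tr}(D)\le N$ we get $\|D\|_{\rm sp}\le2N$. Let $R_0$ have $D$ in each diagonal block, $UD$ in each block $(i+1,i)$, $DU^*$ in each block $(i,i+1)$, and zeros elsewhere. These positions are distinct because $q\ge3$. Then $\|R_0\|_{\rm sp}\le6N$. Since $UDU^*=D$,

$$E_i^*R_0E_i=FDF^*.$$

Set $R=R_0+(K+\delta)I$. With respect to $\operatorname{im}\Pi_i\oplus\ker\Pi_i$:

- the first diagonal block of $R-B_i$ is $F(D-C)F^*+\delta I\succeq\delta I$;
- the second is at least $(2K-2-6N)I\succeq KI$;
- the off-diagonal block has norm at most $6N=\sqrt{\delta K}$.

So $R\succeq B_i$ for every $i$. By (3) and (8),

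$$v\le\langle W,R\rangle=(K+\delta)\operatorname{Tr}(W)+4q\tau^2\operatorname{Tr}(D)\le K\operatorname{Tr}(W)+4q\tau^2(h(C)+\eta).$$

This proves (9).

**Real matrices.** The map

$$X\mapsto\begin{pmatrix}\operatorname{Re}X&-\operatorname{Im}X\\\operatorname{Im}X&\operatorname{Re}X\end{pmatrix}$$

sends Hermitian matrices to symmetric ones, preserves positivity and the identity, and doubles inner products. Applying it to an optimal primal-dual pair shows that it doubles $\operatorname{Val}$. Let $A_i(C)$ be the image of $G^*B_iG$, and take $\alpha_0=1/(8q\tau^2)$ and $\beta_0=K\operatorname{Tr}(W)/(4q\tau^2)$. ∎

### A.2 Encoding linear constraints

The next lemma is an auxiliary normal form, for which we claim no novelty.

**Lemma A.2.** *For a program (4) of size $s$ one can construct $N\le12s$, a matrix $J\in\mathbb Q^{n\times N}$ with $\|J\|_{\rm sp}\le1$, and a rational $Z\succeq0$ with $\|Z\|_{\rm sp}\le128s$, such that:*

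1. *Every feasible $X$ equals $JYJ^\top$ for some $Y\in\mathcal E_N$ with $\langle Z,Y\rangle=0$.*
2. *If $Y\in\mathcal E_N$ and $\langle Z,Y\rangle\le\theta^2$ with $0\le\theta\le1$, then $JYJ^\top$ is $24s^3\theta$-feasible.*

*Proof.* View $Y$ as the Gram matrix of $N$ unit vectors. A *free vector* is the midpoint of two unit vectors reserved for it. It can be any vector of norm at most $1$. Introduce a unit vector $\mathbf y_0$ and free vectors $\mathbf y_1,\dots,\mathbf y_n$. Let $J$ be the averaging matrix for which $JYJ^\top$ is the Gram matrix of $\mathbf y_1,\dots,\mathbf y_n$.

Using $\langle\mathbf y_0,\mathbf y_0\rangle$ for the constant term, each nontrivial equality constraint reads

$$\sum_{r=1}^\ell w_r\langle\mathbf y_{a_r},\mathbf y_{a'_r}\rangle=0,\qquad|w_r|\le1,$$

with one term per nonzero entry. Put $\mathbf p_r^\pm=(\mathbf y_{a_r}\pm w_r\mathbf y_{a'_r})/(4s)$. Then $\|\mathbf p_r^\pm\|^2\le1/(4s^2)$, and the left side equals $4s^2\sum_r(\|\mathbf p_r^+\|^2-\|\mathbf p_r^-\|^2)$.

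For this constraint add free vectors $\mathbf t_r,\mathbf z_r$, indexed modulo $\ell$. For each $r$ consider the eight combinations

$$\mathbf p_r^+\pm\mathbf t_{r-1}\pm\mathbf z_r,\qquad\mathbf p_r^-\pm\mathbf t_r\pm\mathbf z_r.$$

Give each combination a new unit vector. Let $\langle Z,Y\rangle$ be the sum, over all constraints, of the squared distances between the combinations and their unit vectors. We used $N=1+2n+12(s-n)\le12s$ unit vectors. The matrix $Z$ is a sum of at most $8s$ matrices $\mathbf c\mathbf c^\top$ with $\|\mathbf c\|_1\le4$, which gives the norm bound.

For item 1, realize $X$ by $\mathbf y_1,\dots,\mathbf y_n$. Place all $\mathbf t_r,\mathbf z_r$ in new, mutually orthogonal directions, with

$$\|\mathbf t_0\|^2=\tfrac12,\qquad\|\mathbf t_r\|^2=\|\mathbf t_{r-1}\|^2+\|\mathbf p_r^+\|^2-\|\mathbf p_r^-\|^2,\qquad\|\mathbf z_r\|^2=1-\|\mathbf p_r^+\|^2-\|\mathbf t_{r-1}\|^2.$$

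The recursion closes because the constraint holds. All $\|\mathbf t_r\|^2$ lie in $[\frac14,\frac34]$, so all prescribed values lie in $[0,1]$. Every combination now has norm $1$, and we take its unit vector equal to it.

For item 2, each combination has norm within $\theta$ of $1$, hence squared norm within $3\theta$ of $1$. Averaging over the signs shows that both

$$\|\mathbf p_r^+\|^2+\|\mathbf t_{r-1}\|^2+\|\mathbf z_r\|^2\quad\text{and}\quad\|\mathbf p_r^-\|^2+\|\mathbf t_r\|^2+\|\mathbf z_r\|^2$$

are within $3\theta$ of $1$. Subtract and sum over $r$. The $\mathbf t$ and $\mathbf z$ terms cancel, so the violation is at most $4s^2\cdot6s\theta$. ∎

### A.3 Conclusion of the proof

Set

$$\theta=\frac{\epsilon}{24s^3},\quad\Lambda=\frac{3s^2}{\theta^2},\quad\kappa=2s(1+128\Lambda),\quad\eta=\frac\epsilon{4\kappa},\quad C=\frac{J^\top C_0J-\Lambda Z}{\kappa}.$$

Then $\|C\|_{\rm sp}\le\frac12$, and Lemma A.2(1) gives $\kappa h(C)\ge\mathrm{OPT}_0$. We claim that

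$$Y\in\mathcal E_N\ \text{ and }\ \langle C,Y\rangle\ge h(C)-4\eta\quad\Longrightarrow\quad JYJ^\top\text{ is an }\epsilon\text{-solution}.\tag{10}$$

Indeed, the assumption gives $\langle C_0,JYJ^\top\rangle-\Lambda\langle Z,Y\rangle\ge\mathrm{OPT}_0-\epsilon$. This implies the required bound on the objective. Objective values lie in $[-s^2,s^2]$, so it also implies $\langle Z,Y\rangle\le3s^2/\Lambda=\theta^2$, and Lemma A.2(2) applies. Taking $Y$ optimal in (10), we obtain

$$\mathrm{OPT}_0\le\kappa h(C)\le\mathrm{OPT}_\epsilon.$$

Apply Lemma A.1 with $q=4$. Item 1 follows with $\vec A=(A_1(C),A_2(C))$, $\alpha=\kappa\alpha_0$ and $\beta=\kappa\beta_0$.

For item 2, let $g(C')=\alpha_0\|(A_1(C'),A_2(C'))\|_{\rm Rx}-\beta_0$. Let $\mathcal L$ be the linear part of $C'\mapsto(A_1(C'),A_2(C'))$. Then $\tilde Y=\alpha_0\mathcal L^*(\vec P)$ is a subgradient of $g$ at $C$. For symmetric $H$ with $\|H\|_{\rm sp}\le\frac12$,

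$$\langle\tilde Y,H\rangle\le g(C+H)-g(C)\le h(C+H)-h(C)+2\eta.\tag{11}$$

The right side is at most $h(H)+2\eta$. By the minimax theorem and homogeneity,

$$\min_{Y\in\mathcal E_N}\|\tilde Y-Y\|_{\rm Tr}=\max_{\|H\|_{\rm sp}\le1}\big(\langle\tilde Y,H\rangle-h(H)\big)\le4\eta.$$

Taking $H=-C$ in (11) gives $\langle\tilde Y,C\rangle\ge h(C)-2\eta$. A nearest $Y\in\mathcal E_N$ therefore satisfies the assumption of (10). Item 2 follows with $\mathcal D(\vec P)=J\tilde YJ^\top$.

The claims on magnitudes and on the dependence on $\epsilon$ can be read from the formulas. The construction consists of a constant number of levels of iterated sums, products and quotients of rationals. It can therefore be carried out in logarithmic space (Hesse et al., 2002). ∎

## B Proof of Theorem 4.2

A *section* of a group is a quotient of a subgroup. We use four known facts.

- **(a)** The polynomial $z^p-z-1$ is irreducible over $\mathbb Q$, with Galois group $\mathrm{Sym}_p$ (Osada, 1987). For even $p$, substituting $-z$ gives the same for $z^p+z-1$.
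- **(b)** Let $E/\mathbb Q(\epsilon)$ be a finite Galois extension with group $\Gamma$, and let $\mathcal O$ be a valuation ring of $E$ above $\epsilon=0$. Its residue field is Galois over $\mathbb Q$, with a group that is a section of $\Gamma$ (Serre, 1979, Chapter I, §7).
- **(c)** If $f(\epsilon,z)$ is irreducible over $\mathbb Q(\epsilon)$ with Galois group $\Gamma$, then $f(1/t,z)$ is irreducible over $\mathbb Q$ with group $\Gamma$ for infinitely many positive integers $t$. This is Hilbert's irreducibility theorem (Serre, 1992, Chapter 3).
- **(d)** If $H$ is a normal subgroup of a finite group $\Gamma$, every simple section of $\Gamma$ is a section of $H$ or of $\Gamma/H$.

Theorem 3.2 reproduces the value of a program only in a limit. The following lemma transfers the obstruction from the limit to an actual instance.

**Lemma B.1.** *Let $v:(0,1)\to\mathbb R$ be semialgebraic over $\mathbb Q$, with $v(\epsilon)\to\xi$ as $\epsilon\to0$. Suppose the minimal polynomial of $\xi$ has Galois group $\mathrm{Sym}_p$, where $p\ge5$. Then $v(1/t)$ is not $(p-1)$-explicit for infinitely many integers $t$.*

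*Proof.* The graph of $v$ has empty interior, so some nonzero polynomial in $\mathbb Q[\epsilon,z]$ vanishes on it. Each irreducible factor vanishes at $(\epsilon,v(\epsilon))$ on a finite union of points and intervals. Hence one factor $f$ does so for all small $\epsilon$. This factor has positive degree in $z$, so it is not divisible by $\epsilon$. Thus $f(0,z)$ is a nonzero polynomial, and $f(0,\xi)=0$ by continuity.

Let $E$ be the splitting field of $f$ over $\mathbb Q(\epsilon)$, and take $\Gamma$ and $\mathcal O$ as in (b). Write $f=c\prod_i(a_iz-b_i)$, where $a_i,b_i\in\mathcal O$ and at least one member of each pair is a unit. By Gauss's lemma, $c$ is a unit. Reducing modulo the maximal ideal shows that $f(0,z)$ splits over the residue field. So does the minimal polynomial of $\xi$, which divides it. By (b), the simple group $\mathrm{Alt}_p$ is a section of $\Gamma$.

Take a large $t$ as in (c), and suppose $v(1/t)$ is $(p-1)$-explicit. Enlarge its tower of fields as follows. First adjoin the $e$-th roots of unity for every exponent $e$ that occurs. Then, at each step, adjoin all roots of all conjugates over $\mathbb Q$ of the polynomial used in that step. Each resulting field is Galois over $\mathbb Q$. The group of each step is abelian or embeds in a product of copies of $\mathrm{Sym}_{p-1}$.

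The last field contains a root of the irreducible polynomial $f(1/t,z)$, and hence its splitting field. So $\mathrm{Alt}_p$ is a section of the Galois group of the last field. By repeated use of (d), it is a section of an abelian group or of $\mathrm{Sym}_{p-1}$. This is impossible, as it is nonabelian and $p!/2>(p-1)!$. ∎

*Proof of Theorem 4.2.* Let $r\ge3$ and $p=2^r$. For $X$ indexed by $0,\dots,r$, consider the program (4) given by

$$\max X_{01}\quad\text{s.t.}\quad X_{00}=1,\qquad X_{jj}=X_{0,j+1}\ \ (1\le j<r),\qquad X_{rr}+X_{01}=1.$$

Its size is $O(r)$. Positivity gives $X_{jj}\ge X_{0j}^2$, hence $X_{01}^p+X_{01}\le1$. Let $\xi\in(0,1)$ be the positive root of $z^p+z-1$. The outer product of $(1,\xi,\xi^2,\xi^4,\dots,\xi^{p/2})$ with itself is feasible, so $\mathrm{OPT}_0=\xi$. By compactness, $\mathrm{OPT}_\epsilon\to\xi$ as $\epsilon\to0$.

Theorem 3.2 gives pairs $\vec A(\epsilon)$ of dimension $O(r)$ for which

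$$v(\epsilon):=\alpha(\epsilon)\|\vec A(\epsilon)\|_{\rm Rx}-\beta(\epsilon)\longrightarrow\xi.$$

Here $\epsilon$ may be real, since the estimates in Appendix A do not use its rationality. By (1) and the Tarski–Seidenberg theorem, $v$ is semialgebraic over $\mathbb Q$. By (a) and Lemma B.1, some $v(1/t)$ is not $(2^r-1)$-explicit. Since $\alpha(1/t)$ and $\beta(1/t)$ are rational, neither is $\|\vec A(1/t)\|_{\rm Rx}$. Given $d$, choose $r=\Omega(d)$ so that the dimension is at most $d$, clear denominators, and pad with zeros. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

Goldwasser et al. (2015) prove that every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space, reading the communication once as it is produced. Inputs in the language can be made to accept with probability $1$. Other inputs are accepted with probability at most $\frac12$, whatever the prover does.

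Fix such a language and an input. The verifier's configurations, with a time counter, form an acyclic graph on polynomially many nodes, say $n_0$, which is constructible in logarithmic space. Each nonterminal node $u$ has successors $u',u''$, chosen either by a coin or by the prover. Deterministic steps have $u'=u''$.

Let $p_u$ be the maximal probability of acceptance from $u$. It is $1$ at accepting nodes and $0$ at rejecting nodes. Because the coins are public, it is the average of $p_{u'},p_{u''}$ at coin nodes and their maximum at prover nodes. Let $p$ be its value at the initial node $u_0$.

Maximize $-z_{u_0}$ over $\mathbf z\in[0,1]^{n_0}$, subject to:

- $z_u=1$ at accepting nodes;
- $z_u\ge(z_{u'}+z_{u''})/2$ at coin nodes;
- $z_u\ge z_{u'}$ and $z_u\ge z_{u''}$ at prover nodes.

Adding slack variables in $[0,1]$ and placing all variables on the diagonal gives a program (4). The assignment $z_u=p_u$ is feasible. By backward induction, every $\epsilon$-feasible point has $z_{u_0}\ge p-n_0\epsilon$. Theorem 3.2 with $\epsilon=1/(8n_0+8)$ therefore yields

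$$\big|\alpha\|\vec A\|_{\rm Rx}-\beta+p\big|\le\tfrac18,\qquad2\le\beta\le\operatorname{poly}(n_0).$$

Multiply $\vec A$ by $\alpha/(\beta-\frac78)$. If $p=1$, its norm is at most $1$. If $p\le\frac12$, its norm lies in $[1+\frac1{4\beta},2]$. Finally, pad with zeros to a dimension $d\ge(4\beta)^{1/c}$. ∎

### C.2 Proof of Corollary 5.2

Take $\vec A$ from Theorem 5.1 with $c=1$ and $d$ large. By (2), $\|\vec A\|_{\rm fr}\le3$. In each case, one approximate answer and a logspace computation decide whether $\|\vec A\|_{\rm Rx}\le1$ or $\|\vec A\|_{\rm Rx}\ge1+1/d$.

For item 1, the inner product of the approximate subgradient with $\vec A$ is within $3d^{-4}$ of the norm.

For item 2, the distance from $\vec A$ to the unit ball is either $0$ or, by (2), at least $1/(d\sqrt{2d})$.

For item 3, let the inputs $\mathbf x_i$ be the $m=d(d+1)/2$ vectors $(\mathbf e_a+\mathbf e_b)/2$ with $a\le b$. Write $A_j=\sum_ic_{ij}\mathbf x_i\mathbf x_i^\top$. The coefficient is $4(A_j)_{ab}$ if $a<b$, and $(A_j)_{aa}-\sum_{b'\ne a}(A_j)_{ab'}$ if $a=b$. Choose

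$$y_{ij}=\mathbf x_i^\top A_j\mathbf x_i+mc_{ij},\qquad\lambda_1=\frac1{4d^2},\qquad\lambda_2=1.$$

The smooth part $Q$ of (5) then satisfies $\nabla Q(\vec A)=0$ and $2I\preceq\nabla^2Q\preceq4I$.

At the minimizer $\vec B$, the pair $-\nabla Q(\vec B)/\lambda_1$ is a subgradient of the norm. By (2),

$$2\|\vec B-\vec A\|_{\rm fr}\le\|\nabla Q(\vec B)\|_{\rm fr}\le\lambda_1\sqrt{2d}.$$

Using (2) again, $-\langle\nabla Q(\vec B),\vec B\rangle/\lambda_1=\|\vec B\|_{\rm Rx}$ is within $\lambda_1d=1/(4d)$ of $\|\vec A\|_{\rm Rx}$. The left side is an explicit quadratic in $\vec B$. An error of $d^{-4}$ in $\vec B$ changes it by $O(d^{-2})$, so it decides the instance. ∎

### C.3 Proof of Theorem 5.3

We use smoothing and acceleration (Nesterov, 2005), after a change of variables that removes the dependence on the dimension. The lemma behind it is in the spirit of the estimates of Tyson (2009).

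**Lemma C.1.** *Let $S=(\sum_iA_i^2)^{1/2}$, and let $R_\star$ be optimal in (1). Then $0\preceq R_\star\preceq S$ and $\operatorname{Tr}(S)\le\sqrt k\,\|\vec A\|_{\rm Rx}$.*

*Proof.* List the matrices $\pm A_i$ as $B_1,\dots,B_{2k}$, and let $M_j$ be optimal in (3) with $G=I$. Complementary slackness gives $(R_\star-B_j)M_j=0$. Summing, $R_\star=\sum_j(B_jM_j^{1/2})M_j^{1/2}$. The block column with entries $M_j^{1/2}$ is an isometry, so

$$R_\star^2\preceq\sum_jB_jM_jB_j\preceq\sum_iA_i^2.$$

The last step holds because the two multipliers of $\pm A_i$ sum to at most $I$. Operator monotonicity of the square root gives $R_\star\preceq S$.

Next, write $A_i=R_\star^{1/2}P_iR_\star^{1/2}$ with $\|P_i\|_{\rm sp}\le1$. Then

$$\operatorname{Tr}(S)=\|[A_1,\dots,A_k]\|_{\rm Tr}\le\|R_\star^{1/2}\|_{\rm fr}\,\big\|[P_1R_\star^{1/2},\dots,P_kR_\star^{1/2}]\big\|_{\rm fr}\le\sqrt k\operatorname{Tr}(R_\star).\qquad∎$$

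*Proof of Theorem 5.3.* All $A_i$ vanish on $\ker S$, so we may assume $S$ is invertible. Put $\nu=\|\vec A\|_{\rm Rx}$, $W=S^{1/2}$ and $\sigma=\|W\|_{\rm fr}^2=\operatorname{Tr}(S)$. Now let $B_1,\dots,B_{2k}$ list the matrices $\pm S^{-1/4}A_iS^{-1/4}$. With $T=\lceil4k^{3/2}/\epsilon\rceil$ and $\mu=2/T$, define

$$\Phi(X)=\langle W,X\rangle+\frac1{2\mu}\sum_j\|(B_j-X)_+\|_{\rm fr}^2.$$

This function is convex. Its gradient $W-\frac1\mu\sum_j(B_j-X)_+$ is $(2k/\mu)$-Lipschitz and costs $2k$ eigendecompositions. The matrix $X_\star=S^{-1/4}R_\star S^{-1/4}$ has $\Phi(X_\star)=\nu$. By Lemma C.1, $0\preceq X_\star\preceq W$, so $\|X_\star\|_{\rm fr}^2\le\sigma$.

On a convex function with $\ell$-Lipschitz gradient, $T$ steps of accelerated projected gradient descent from the center of a ball of radius $\rho$ come within $2\ell\rho^2/T^2$ of the minimum over the ball (Beck and Teboulle, 2009). With the Frobenius ball of radius $\sqrt\sigma$ around $0$, we obtain $X_T$ with

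$$\Phi(X_T)\le\nu+\frac{4k\sigma}{\mu T^2}.$$

The matrix $X'=X_T+\sum_j(B_j-X_T)_+$ dominates every $B_j$. Hence $R=S^{1/4}X'S^{1/4}$ is feasible for (1). Applying $\langle W,H\rangle\le\frac1{2\mu}\|H\|_{\rm fr}^2+\frac{\mu\sigma}2$ to each of the $2k$ corrections gives

$$\operatorname{Tr}(R)=\langle W,X'\rangle\le\Phi(X_T)+k\mu\sigma\le\nu+\frac{4k\sigma}T\le(1+\epsilon)\nu,$$

where the last step uses $\sigma\le\sqrt k\,\nu$. ∎

## D Proof from Section 6

*Proof of Corollary 6.1.* In Appendix A.3, apply Lemma A.1 with $q=3$. This gives item 1 of Theorem 3.2 for $\operatorname{Val}(A_1,A_2,A_3)$, with the same bounds on the data and the same rational dependence on $\epsilon$.

Let $\gamma=1+\sum_i\|A_i\|_{\rm fr}^2$, so that each $A_i+\gamma I$ is positive definite, and let $\omega=\sum_i\operatorname{Tr}(A_i+\gamma I)$. Define states and priors by $p_i\rho_i=(A_i+\gamma I)/\omega$. Their optimal success probability is

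$$\frac{\operatorname{Val}(A_1,A_2,A_3)+\gamma d}{\omega}.$$

Item 1 follows on replacing $\alpha$ by $\alpha\omega$ and $\beta$ by $\beta+\alpha\gamma d$. These are again rational functions of $\epsilon$, of magnitude $\operatorname{poly}(s/\epsilon)$.

Applying item 1 to the program in Appendix B, and then Lemma B.1, gives item 2. Applying it to the program in Appendix C.1 gives an inverse polynomial gap around a known threshold. Padding the states with zeros preserves the success probability and makes this gap larger than $2d^{-c}$, which gives item 3. ∎
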